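\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\JS}{\mathrm{JS}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}

\title{No free lunch in federated learning\\ without a bound on the maximum privacy leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clients in federated learning distort their uploads to hide their data, and the joint model suffers as a result. The no free lunch theorem of Zhang, Gu, Fan, Chen and Yang expresses this as $C_1\le\epsilon_p+C_2\epsilon_u$, where $\epsilon_p$ is the Bayesian privacy leakage and $\epsilon_u$ is the utility loss. Their weight $C_2$ changes with the protection mechanism. It is also exponential in a maximum leakage $\xi$, which is infinite for gradient inversion on Gaussian uploads.

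This article a) determines exactly, for every mechanism, the largest drop in squared leakage over all attacks, with no condition on $\xi$, and b) proves the no free lunch inequality for unbiased mechanisms with one dimension-free weight, under smoothness and curvature conditions. For Gaussian uploads and independent noise, the weight is the same for all noise distributions, depends on the attack only through the unprotected leakage, and is optimal within a factor $8$. We also determine the whole trade-off curve up to absolute constants when the unprotected leakage is at most $1/2$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Federated learning lets $K$ clients train one model while their data stay on their own devices \cite{mcmahan}. The uploads still carry information about those data, and a \textit{semi-honest} server can extract it by gradient inversion \cite{zhu}. Clients therefore protect what they upload, at some cost in model quality.

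Zhang, Gu, Fan, Chen and Yang \cite{nfl} quantified this cost. Let $C_1$ and $\epsilon_p$ be the Bayesian privacy leakage without and with protection, and let $\epsilon_u$ be the utility loss. Let $\tau_k$ be the total variation distance between the unprotected and protected uploads of client $k$. Their main theorem states that
\begin{equation}\label{eq:old}
C_1\le\epsilon_p+\frac{e^{2\xi}-1}{2}\cdot\frac1K\sum_{k}\tau_k,
\qquad
C_1\le\epsilon_p+\frac{\gamma(e^{2\xi}-1)}{4\Delta}\,\epsilon_u .
\end{equation}
Here $\xi$ is the largest absolute log-ratio of the adversary's posterior to the prior, $\gamma$ compares the local distortion with the aggregated distortion, and $\Delta$ is a utility gap.\footnote{We take $\gamma=\frac1K\sum_k\tau_k/\TV(P_a^\cO\|P_a^\cS)$, as in the proof in \cite{nfl}; the statement there omits the factor $1/K$. With this $\gamma$, the two lemmas of that proof give the weight $\gamma(e^{2\xi}-1)/\Delta$. Nothing below depends on the factor $4$.}

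Two things limit Eq.~\eqref{eq:old}. For gradient inversion on Gaussian uploads one has $\xi=\infty$ (Sect.~\ref{sec:attack}), so both inequalities are empty. Moreover, $\gamma$ and $\Delta$ are computed from the mechanism, and the hypotheses force $\Delta\le2\epsilon_u$ (Appendix~\ref{app:A3}). The last term of Eq.~\eqref{eq:old} therefore need not become small when $\epsilon_u$ does. We address both points and keep the definitions of leakage and utility loss unchanged.

\begin{itemize}
\item First, we remove $\xi$ for \textit{all} mechanisms. \textbf{Theorem~\ref{thm:exact}} gives a formula for the largest reduction in squared leakage that a given mechanism achieves against any attack.

\item Second, we remove $\xi$, $\gamma$ and $\Delta$ together for \textit{unbiased} mechanisms. This is \textbf{Theorem~\ref{thm:main}}, our main result. For example, let the uploads be Gaussian with covariance at least $\sigma^2I$, let the utility be $\mu$-strongly concave, and let each client leak $C_1$ when unprotected. Then every attack and every choice of independent centered noise with finite variance satisfy
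\[
C_1\le\epsilon_p+\frac{2K}{\mu\sigma^2C_1}\,\epsilon_u .
\]
\textbf{Theorem~\ref{thm:bounded}} treats bounded utilities, for which the correct order is $\epsilon_u\log(1/\epsilon_u)$.

\item Third, we show that these bounds are tight (\textbf{Theorem~\ref{thm:tight}}). In the example, the least utility loss compatible with a drop of the leakage from $C_1\le1/2$ to $\epsilon_p$ is, up to absolute constants,
\[
\frac{\mu\sigma^2}{K}\cdot G\,\frac{\log(e/G)}{\log(eC_1^2/G)},\qquad G=C_1^2-\epsilon_p^2 .
\]
The extremal attacks are gradient inversion attacks with three candidate data sets.
\end{itemize}

Sect.~\ref{sec:related} discusses earlier work and Sect.~\ref{sec:setup} fixes the model. Sect.~\ref{sec:results} states and applies the results, Sect.~\ref{sec:discussion} compares them with Eq.~\eqref{eq:old}, and Sect.~\ref{sec:conclusion} concludes. The proofs are in the appendices.

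\section{Related Literature}\label{sec:related}

\subsection{Privacy Measurement}
\begin{itemize}
\item \textbf{Bounded leakage.} The condition $\xi<\infty$ is the information privacy of Calmon and Fawaz \cite{calmon}. It makes the posterior a locally private channel, so contraction inequalities apply \cite{duchi,asoodeh}. Recent versions cover approximate local privacy \cite{nuradha} and pointwise maximal leakage \cite{grosse}. Such inequalities can reduce the factor $e^{2\xi}-1$, but each requires a privacy constraint on the channel.

\item \textbf{Continuity of the Jensen--Shannon divergence.} The closest result without such a constraint is due to Audenaert \cite[Theorem 11]{audenaert}. It implies that moving one argument by $\tau$ in total variation changes the divergence by at most
\begin{equation}\label{eq:omega}
\omega(\tau)=\tfrac12\big[(1+\tau)\log(1+\tau)-\tau\log\tau\big].
\end{equation}
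This modulus has infinite slope at $0$, so it gives no linear trade-off with a fixed weight. Theorem~\ref{thm:exact} replaces it by the exact value for each pair of distributions.
\end{itemize}

\subsection{Privacy-Utility Trade-Off}
The theorem of \cite{nfl} has been extended to account for efficiency \cite{trading}, paired with upper bounds for sampling and Gaussian distortion \cite{nearopt}, and restated for other divergences \cite{distort}. The lower bounds in these works keep a uniform bound on the change from prior to posterior, and they keep weights that depend on the mechanism.

The proof in \cite{nfl} rests on the triangle inequality for $\sqrt{\JS}$. We use instead a truncated tangent plane of $\JS$. Without truncation, this is the variational form of the divergence familiar from adversarial networks \cite{gan}. Lemma~\ref{lem:smooth} uses the entropy argument behind log-Harnack inequalities \cite{wang}, together with the moment bounds that define concentrated differential privacy \cite{bun}. The estimate needed here differs from a log-Harnack inequality in that it vanishes to second order in the perturbation.

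\section{General Setup and Framework}\label{sec:setup}

\subsection{Notations}
Logarithms are natural unless a base is shown, and $|\cdot|$ is the Euclidean norm. We write $x_\pm=\max\{\pm x,0\}$ and $\kl(x\|\theta)=\mathrm{KL}(\Ber(x)\|\Ber(\theta))$. The Jensen--Shannon divergence is
\[
\JS(P\|Q)=\tfrac12\mathrm{KL}\big(P\,\big\|\,\tfrac{P+Q}2\big)+\tfrac12\mathrm{KL}\big(Q\,\big\|\,\tfrac{P+Q}2\big).
\]
Lowercase letters $p,q,\pi$ denote densities of $P,Q,\Pi$ with respect to a common measure, which we omit from integrals. The function $\omega$ of Eq.~\eqref{eq:omega} is increasing and concave on $[0,\infty)$.

\subsection{General Setup}
Client $k$ computes $W_k^\cO\in\R^n$, with distribution $P_k^\cO$. It uploads $W_k^\cS=W_k^\cO+Z_k$, with distribution $P_k^\cS$. The unprotected and protected aggregates are the averages $W_a^\cO$ and $W_a^\cS$ over the $K$ clients, with distributions $P_a^\cO$ and $P_a^\cS$.

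\subsection{Bayesian Inference Attack}\label{sec:attack}
\begin{definition}[Attack]
An attack on client $k$ consists of a prior $F_k^\cB$ on a data space and a Markov kernel $f_k(\cdot|w)$, the belief formed on seeing $w$. The average beliefs without and with protection are
\[
F_k^\cO=\int f_k(\cdot|w)\,dP_k^\cO(w),\qquad F_k^\cA=\int f_k(\cdot|w)\,dP_k^\cS(w).
\]
\end{definition}

As in \cite{nfl}, the same kernel appears in both averages. The standard example is \textit{gradient inversion}. If the data $d$ produce the gradient $J(d)$, the posterior density relative to the prior is
\begin{equation}\label{eq:gia}
f_k(d|w)\ \propto\ \exp\big(-|w-J(d)|^2/2\sigma^2\big).
\end{equation}

\noindent\textbf{Remark:} If $J(d)\ne J(d')$, then $\log[f_k(d|w)/f_k(d'|w)]$ is a nonconstant affine function of $w$. Hence $\xi=\infty$ as soon as the uploads have support $\R^n$.

\subsection{Privacy Leakage and Utility Loss}
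\begin{definition}[Leakage \cite{nfl} and gain]
Let $\epsilon_{p,k}=\sqrt{\JS(F_k^\cA\|F_k^\cB)}$ and $C_{1,k}=\sqrt{\JS(F_k^\cO\|F_k^\cB)}$. Their averages over $k$ are $\epsilon_p$ and $C_1$. We put $C_{\min}=\min_kC_{1,k}$ and call $G_k=C_{1,k}^2-\epsilon_{p,k}^2$ the \textit{privacy gain} of client $k$.
\end{definition}

If $G_k\ge0$, then $G_k$ is at least $C_{1,k}(C_{1,k}-\epsilon_{p,k})$ and at least $(C_{1,k}-\epsilon_{p,k})^2$. Therefore
\begin{equation}\label{eq:convert}
\frac1K\sum_k(G_k)_+\le B\quad\Longrightarrow\quad C_1\le\epsilon_p+\min\{B/C_{\min},\sqrt B\}.
\end{equation}
Bounds that divide by $C_{\min}$ are asserted only when $C_{\min}>0$.

\begin{definition}[Utility loss \cite{nfl}]
Let $U$ be the average of the clients' utility functions, with $U(W_a^\cO)$ integrable. The utility loss is $\epsilon_u=\E U(W_a^\cO)-\E U(W_a^\cS)$.
\end{definition}

\section{The Privacy-Utility Trade-Off with Unbounded Leakage}\label{sec:results}

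\subsection{Theoretical Analysis}

We begin with arbitrary mechanisms. For two distributions $P$ and $Q$, define
\begin{equation}\label{eq:Gamma}
\Gamma(P,Q)=\frac12\inf_{0<\theta<1}\left\{\log\frac1\theta+\int_{\{p<\theta q\}}q\;\kl\Big(\frac pq\,\Big\|\,\theta\Big)\right\}.
\end{equation}

\begin{thm}[Exact privacy gain of a mechanism]\label{thm:exact}
Every mechanism and every attack satisfy
\begin{equation}\label{eq:exact}
C_{1,k}^2\le\epsilon_{p,k}^2+\Gamma(P_k^\cO,P_k^\cS).
\end{equation}
For every pair $(P_k^\cO,P_k^\cS)$, some attack gives equality. Also $\Gamma(P_k^\cO,P_k^\cS)\le\omega(\tau_k)$.

Furthermore, assume as in \cite{nfl} that $U(W_a^\cO)$ almost surely equals the maximal utility $U^*$, and that $P_a^\cS(U\ge U^*-\Delta)\le\frac12\TV(P_a^\cO\|P_a^\cS)$ with $\Delta>0$. Then
\begin{equation}\label{eq:oldform}
C_1\le\epsilon_p+\frac2\Delta\min\Big\{\frac{\omega(\gamma)}{C_{\min}},\sqrt{\omega(\gamma)}\Big\}\,\epsilon_u .
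\end{equation}
\end{thm}

\noindent\textbf{Remark:} The new part is Eq.~\eqref{eq:exact} and its exactness. Eq.~\eqref{eq:oldform} uses only the modulus $\omega$. It shows that $\xi$ can be removed under the original hypotheses, but it still contains $\gamma$ and $\Delta$.

\medskip
Removing $\gamma$ and $\Delta$ requires some structure, since masks that cancel in the aggregate cost no utility.

\begin{definition}[Smooth family]
A family $(r_w)_{w\in\R^n}$ of positive probability densities is \textit{$\beta$-smooth} if, for every $x$, the function $w\mapsto\log r_w(x)$ is $C^2$ and its Hessian has operator norm at most $\beta$.
\end{definition}

\begin{assumption}[Smooth upload or smooth attack]\label{as:smooth}
We have $W_k^\cO=T_k+N_k$, where $(N_k)_k$ is independent of $(T_k,Z_k)_k$. For each $k$, one of the following holds.
\begin{itemize}
\item[(a)] $N_k$ has a density whose translates form a $\beta$-smooth family. The attack is arbitrary.
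\item[(b)] $N_k=0$, and the posterior densities $f_k(\cdot|w)$ form a $\beta$-smooth family. The distribution of the upload is arbitrary.
\end{itemize}
\end{assumption}

\begin{assumption}[Unbiased mechanism]\label{as:mech}
We have $\E[Z_k|T_1,\dots,T_K]=0$ and $v_k:=\E|Z_k|^2<\infty$. For some $\kappa\ge1$ and $\eta>0$,
\[
\E\big[|Z_k|^2\,\big|\,T_k\big]\le\kappa v_k\quad\text{a.s.},\qquad \E\Big|\sum_kZ_k\Big|^2\ge\eta\sum_kv_k .
\]
\end{assumption}

\begin{assumption}[Curved utility]\label{as:util}
There is $\mu>0$ such that, for $P_a^\cO$-almost every $w$, some vector $b$ satisfies $U(w+z)\le U(w)+\langle b,z\rangle-\frac\mu2|z|^2$ for all $z$.
\end{assumption}

\noindent\textbf{Remark:}\\
(1) Case (a) holds with $\beta=\sigma^{-2}$ whenever the upload has an independent $\cN(0,\sigma^2I)$ component.\\
(2) If the clients randomize independently given $(T_k)_k$, then $\eta=1$. If $Z_k$ is independent of $T_k$, in particular if $T_k$ is deterministic, then $\kappa=1$. The shape of the noise is not restricted.\\
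(3) Assumption~\ref{as:util} holds if $U$ is $\mu$-strongly concave. It also holds without concavity if training has converged to a point $w^*$ with $U(w^*)-U(w)\ge\frac\mu2|w-w^*|^2$ for all $w$.

\medskip
For $0<G\le c\le\log2$, define
\[
\Phi(c,G)=G\,\frac{\log(e/G)}{\log(ec/G)},
\]
and put $\Phi(c,G)=0$ for $G\le0$.

\begin{thm}[No free lunch theorem with a uniform weight]\label{thm:main}
Let Assumptions~\ref{as:smooth}--\ref{as:util} hold, and put $A=2\beta K/(\mu\eta)$. Then
\begin{equation}\label{eq:main1}
\frac1K\sum_k(G_k)_+\le\log_2(1+\kappa)\,A\,\epsilon_u ,
\end{equation}
and consequently
\begin{equation}\label{eq:main2}
C_1\le\epsilon_p+C_2\,\epsilon_u,\qquad C_2=\frac{2\beta K\log_2(1+\kappa)}{\mu\,\eta\,C_{\min}} .
\end{equation}
Furthermore,
\begin{equation}\label{eq:main3}
\frac1K\sum_k\Phi(C_{1,k}^2,G_k)\le13\sqrt\kappa\,A\,\epsilon_u .
\end{equation}
\end{thm}

None of $\xi$, $\gamma$, $\Delta$ or the dimension $n$ appears. In particular, a small utility loss forces the leakage to stay near or above $C_1$, uniformly over all mechanisms with given $\kappa$ and $\eta$.

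Utilities such as accuracy are bounded and cannot satisfy Assumption~\ref{as:util}. The next theorem lets the loss saturate. It needs no moments of the noise.

\begin{thm}[Bounded utility]\label{thm:bounded}
Let Assumption~\ref{as:smooth} hold. Let $Z_1,\dots,Z_K$ be symmetric, mutually independent, and independent of $(T_k,N_k)_k$. Suppose that, for some $\mu,\delta>0$ and all $z$,
\[
\E U(W_a^\cO)-\E U(W_a^\cO+z)\ge\min\{\tfrac\mu2|z|^2,\delta\}.
\]
If $\epsilon_u\le\delta/7$, then
\begin{equation}\label{eq:bounded}
\frac1K\sum_k(G_k)_+\le\frac{14\beta K}{\mu}\,\epsilon_u+\omega\Big(\frac{7\epsilon_u}{K\delta}\Big).
\end{equation}
The order $\epsilon_u\log(1/\epsilon_u)$ as $\epsilon_u\to0$ is attained for Gaussian uploads, the utility $U(w)=e^{-|w|^2}$, and attacks of the form \eqref{eq:gia} with $C_{1,k}=1/2$.
\end{thm}

\subsection{Privacy-Preserving Optimization}

The design problem posed in \cite{nfl} is to minimize $\epsilon_u$ at a prescribed level of leakage. Eq.~\eqref{eq:main3} bounds this minimum from below. Up to an absolute constant, no better bound in terms of the same parameters is possible.

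\begin{thm}[Tightness]\label{thm:tight}
Fix $n,K\ge1$, $\beta,\mu>0$, and target values $0\le\epsilon_{p,k}<C_{1,k}\le1/2$. Let $\epsilon_u^*$ be the infimum of $\epsilon_u$ over all systems that have these leakages and satisfy Assumptions~\ref{as:smooth}--\ref{as:util} with $\kappa=\eta=1$. Put $\bar\Phi=\frac1K\sum_k\Phi(C_{1,k}^2,G_k)$. Then
\begin{equation}\label{eq:tight}
\frac1{13}\,\bar\Phi\ \le\ \frac{2\beta K}{\mu}\,\epsilon_u^*\ \le\ 352\,\bar\Phi .
\end{equation}
The upper bound is achieved with Gaussian uploads, a quadratic utility, independent symmetric noise, and attacks of the form \eqref{eq:gia}.

For such systems and any common value $C_{1,k}=C_1\in(0,1/2]$, the right side of Eq.~\eqref{eq:main1} cannot be multiplied by a constant below $1/4$. The weight $C_2$ cannot be multiplied by a constant below $1/8$.
\end{thm}

\noindent\textbf{Remark:} If $G\le c^2$, then $G\le\Phi(c,G)\le2G$, so small gains have a linear price. At the other end, $\Phi(c,c)=c\log(e/c)$. Removing the leakage completely therefore costs at least a constant times $\frac{\mu}{\beta K}C_1^2\log(1/C_1)$ when the clients leak equally. This exceeds by a logarithm what any linear bound can certify.

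\subsection{Applications}

\subsubsection{Randomization Mechanism}
Let $P_k^\cO$ be Gaussian with covariance $\Sigma_0=\mathrm{diag}(\sigma_1^2,\dots,\sigma_n^2)$, as in \cite{nfl}, and let $Z_k$ be independent centered noise. Apply Lemma~\ref{lem:gain} to $\Sigma_0^{-1/2}W_k^\cO$, with $\beta=\kappa=1$. For every attack,
\[
\epsilon_{p,k}^2\ge C_{1,k}^2-\E\big[Z_k^\top\Sigma_0^{-1}Z_k\big].
\]
For noise with covariance $\sigma_\epsilon^2I$, the subtracted term is $\sigma_\epsilon^2\sum_i\sigma_i^{-2}$. For Gaussian noise and $n=1$, the distance $\tau_k$ has order $\sigma_\epsilon^2/\sigma_1^2$ as $\sigma_\epsilon\to0$ \cite{devroye}. The modulus $\omega(\tau_k)$ is then weaker than our bound by an unbounded factor.

\subsubsection{Sparsity Mechanism}
Let $W_k^\cO=w_k$ be deterministic. Keep each coordinate with probability $s$ and divide the kept coordinates by $s$. This mechanism is unbiased, with $v_k=(1/s-1)|w_k|^2$.

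Consider the attack \eqref{eq:gia} with any prior and with clipped gradients, $|J(d)|\le R$. The Hessian of $\log f_k(d|w)$ is $-\sigma^{-4}$ times the posterior covariance of $J$. Hence case (b) holds with $\beta=R^2/\sigma^4$, and Lemma~\ref{lem:gain} gives
\[
\epsilon_{p,k}^2\ge C_{1,k}^2-R^2\sigma^{-4}(1/s-1)|w_k|^2 .
\]
The same argument covers any unbiased quantizer.

\subsubsection{Secret Sharing}
Let $K\ge2$ and $\rho\ge0$, and suppose that the masks satisfy $\E\langle Z_j,Z_k\rangle\ge-\rho\sqrt{v_jv_k}$ for $j\ne k$. Then we may take $\eta=1-(K-1)\rho$. So Theorem~\ref{thm:main} applies whenever $\rho<1/(K-1)$.

This threshold is exact. Use the uploads and attacks of Appendix~\ref{app:C}, with the same parameters for all clients. With a small probability, choose a uniformly random ordered pair of distinct clients and give them the masks $M\mathbf e_1$ and $-M\mathbf e_1$. All other masks are zero. The masks are exchangeable and sum to zero, so $\rho=1/(K-1)$ and $\epsilon_u=0$. Each mask has the distribution used in Step 2 of that appendix, so every client has a positive gain.

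\section{Discussion}\label{sec:discussion}

\subsection{Comparison with earlier bounds}

\begin{table}[h]
\centering\small
\begin{tabular}{lllll}
\toprule
Result & Needs $\xi<\infty$ & Contains $\gamma,\Delta$ & Mechanisms & Tightness\\
\midrule
Eq.~\eqref{eq:old}, from \cite{nfl} & yes & second inequality & all & not shown\\
Eq.~\eqref{eq:exact} & no & no & all & exact for each mechanism\\
Eq.~\eqref{eq:main2} & no & no & unbiased & factor $8$\\
Eq.~\eqref{eq:main3} & no & no & unbiased & whole curve, up to constants\\
\bottomrule
\end{tabular}
\caption{The last two rows use Assumptions~\ref{as:smooth}--\ref{as:util}. Their tightness is proved for $\kappa=\eta=1$ and $C_{1,k}\le1/2$.}
\end{table}

Theorem~\ref{thm:exact} also helps when $\xi$ is finite. Since $2\omega(\tau)\le\tau\log(e+e/\tau)$, it improves the bound of \cite{nfl} for client $k$ whenever $(e^{2\xi}-1)C_{1,k}>\log(e+e/\tau_k)$. For small $\xi$, Eq.~\eqref{eq:old} can be numerically stronger, and the two bounds can be used together.

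\subsection{The role of the assumptions}
The secret sharing example shows that $\eta>0$ is needed in Theorem~\ref{thm:main}. Theorem~\ref{thm:bounded} shows that the linear form fails for bounded utilities. The two remaining conditions cannot simply be dropped either. In both examples, $U(w)=-\frac\mu2|w|^2$.
\begin{itemize}
\item \textbf{Smoothness.} Let $W_k^\cO=0$, let the prior be $\Ber(1/2)$, and let the attack output $\mathbf 1\{w\ne0\}$. Arbitrarily small symmetric noise that is nonzero with probability $1/2$ gives $\epsilon_p=0$, although $C_1>0$.
\item \textbf{Unbiasedness.} Let $W_k^\cO\sim\cN(0,I)$, let the prior be $\Ber(2/3)$, and let the attack output $\mathbf 1\{\langle w,\mathbf e_1\rangle>0\}$. A common small shift $s\mathbf e_1$ with $s>0$ lowers the leakage by order $s$ and costs only $\mu s^2/2$.
\end{itemize}

\section{Conclusion}\label{sec:conclusion}
A bound on the maximum leakage is not needed for a no free lunch theorem. The largest privacy gain of any mechanism is given by Eq.~\eqref{eq:Gamma}. For unbiased mechanisms, under smoothness and curvature conditions, one weight serves all noise distributions, and $\Phi$ describes the trade-off up to absolute constants. We have not determined the best constant in Eq.~\eqref{eq:main1}, which lies between $1/4$ and $1$ for $\kappa=\eta=1$. Nor have we shown that Eq.~\eqref{eq:main3} is tight when $C_{1,k}>1/2$.

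\appendix

\section{Analysis for Arbitrary Mechanisms}

We use the standard bounds \cite{topsoe}
\begin{equation}\label{eq:topsoe}
\frac14\int\frac{(p-\pi)^2}{p+\pi}\le\JS(P\|\Pi)\le\log2\cdot\TV(P\|\Pi).
\end{equation}
The function
\[
\psi(p,\pi)=\int_0^p\log(1+\pi/s)\,ds=(p+\pi)\log(p+\pi)-p\log p-\pi\log\pi
\]
lies between $0$ and $(p+\pi)\log2$. By the definition of $\JS$, we have $2\,\JS(P\|\Pi)=2\log2-\int\psi(p,\pi)$. Hence
\begin{equation}\label{eq:identity}
2\big[\JS(P\|\Pi)-\JS(Q\|\Pi)\big]=\int\Big(\int_p^q\log\big(1+\tfrac\pi s\big)\,ds\Big).
\end{equation}

\subsection{The exact privacy gain}

\begin{lem}\label{lem:exact}
For all distributions $P$ and $Q$, every Markov kernel $f$ and every distribution $\Pi$ on its output space,
\[
\JS(Pf\|\Pi)-\JS(Qf\|\Pi)\le\Gamma(P,Q)\le\omega(\TV(P\|Q)).
\]
The first inequality is an equality for the identity kernel and a suitable $\Pi$.
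\end{lem}

\begin{proof}
If $P=Q$, all three quantities vanish. Assume $P\ne Q$.

\textbf{The identity kernel.} Fix $\theta\in(0,1)$ and numbers $p,q\ge0$. The function
\[
H(\pi)=\psi(q,\pi)-\psi(p,\pi)+\pi\log\theta,\qquad\pi\ge0,
\]
has $H(0)=0$ and $H'(\pi)=\log\frac{\theta(q+\pi)}{p+\pi}$. It is therefore maximized at $\pi_\theta=(\theta q-p)_+/(1-\theta)$. If $p\ge\theta q$, the maximum is $0$. If $p<\theta q$, then $q+\pi_\theta=\frac{q-p}{1-\theta}$ and $p+\pi_\theta=\theta(q+\pi_\theta)$, so
\[
H(\pi_\theta)=(q-p)\log\frac{q-p}{(1-\theta)q}+p\log\frac p{\theta q}=q\,\kl\Big(\frac pq\,\Big\|\,\theta\Big).
\]
Let $D_\theta(P\|Q)$ denote the integral in Eq.~\eqref{eq:Gamma}. Integrating $H(\pi)\le H(\pi_\theta)$ and using Eq.~\eqref{eq:identity} gives
\begin{equation}\label{eq:dual}
2\big[\JS(P\|\Pi)-\JS(Q\|\Pi)\big]\le\log(1/\theta)+D_\theta(P\|Q)
\end{equation}
for all $\Pi$ and $\theta$.

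The integral $\int\pi_\theta$ is continuous in $\theta$. It is at most $1$ at $\theta=1/2$, and it tends to $\infty$ as $\theta\to1$. So for some $\theta$ the function $\pi_\theta$ is a probability density. For this prior and this $\theta$, Eq.~\eqref{eq:dual} is an equality. The same prior satisfies Eq.~\eqref{eq:dual} for every other $\theta$, so its gain equals $\Gamma(P,Q)$.

\textbf{General kernels.} The function $\varphi(x)=\kl(\min\{x,\theta\}\|\theta)$ is convex on $[0,\infty)$ and vanishes on $[\theta,\infty)$. The quantity $D_\theta$ is the $f$-divergence generated by $\varphi$. Data processing gives $D_\theta(Pf\|Qf)\le D_\theta(P\|Q)$. Now apply Eq.~\eqref{eq:dual} to $Pf$ and $Qf$.

\textbf{Comparison with $\omega$.} By convexity, $\varphi(x)\le\varphi(0)(1-x)_+$. Hence $D_\theta(P\|Q)\le\tau\log\frac1{1-\theta}$, where $\tau=\TV(P\|Q)$. Take $\theta=1/(1+\tau)$.
\end{proof}

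\subsection{A bounded test function for the gain}

\begin{lem}\label{lem:test}
Let $P,Q,\Pi$ be distributions, and put $c=\JS(P\|\Pi)$ and $G=c-\JS(Q\|\Pi)$. For every $\Lambda\ge3$ there is a function $h$ with $0\le h\le\log(1+\Lambda)$ such that
\[
\int e^h\,dP\le2,\qquad\int(h-\log2)^2\,dP\le2c,\qquad 2G\le\int h\,d(Q-P)+\frac{12c}\Lambda .
\]
\end{lem}

\begin{proof}
Let $h=\log(1+\min\{\pi/p,\Lambda\})$, with $h=0$ where $\pi=0$. The first bound is immediate.

Truncation at $\Lambda$ does not increase $|h-\log2|$. Apply $\log^2t\le(t-1)^2/t$ with $t=(p+\pi)/2p$. This gives $p\,(h-\log2)^2\le\frac{(\pi-p)^2}{2(p+\pi)}$, and the second bound follows from Eq.~\eqref{eq:topsoe}.

For the third bound, write $\log(1+\pi/s)=\ell_1(s)+\ell_2(s)$, where $\ell_1(s)=\log(1+\min\{\pi/s,\Lambda\})$. Since $\ell_1$ is nonincreasing, $\int_p^q\ell_1\le(q-p)h$ for either order of $p$ and $q$. Also $0\le\ell_2(s)\le(\log\frac\pi{\Lambda s})_+$, so
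\[
\int_p^q\ell_2\le\frac\pi\Lambda\,\mathbf 1\{p<\pi/\Lambda\}.
\]
Where $p<\pi/3$, we have $\pi\le3(\pi-p)^2/(p+\pi)$. So $\Pi(p<\pi/\Lambda)\le12c$ by Eq.~\eqref{eq:topsoe}. Insert these estimates in Eq.~\eqref{eq:identity}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:A3}
The claims about $\Gamma$ are Lemma~\ref{lem:exact}. Under the additional hypotheses, $U^*-U(W_a^\cS)$ is nonnegative and exceeds $\Delta$ with probability at least $1/2$. Hence $1\le2\epsilon_u/\Delta$. Also $\frac1K\sum_k\tau_k\le\gamma$, so concavity and monotonicity of $\omega$ give $\frac1K\sum_k(G_k)_+\le\omega(\gamma)$. Eq.~\eqref{eq:oldform} now follows from Eq.~\eqref{eq:convert}. \qed

\section{Analysis for Unbiased Mechanisms}

\subsection{A second-order estimate for smooth families}

\begin{lem}\label{lem:smooth}
Let $(r_w)$ be $\beta$-smooth, and fix $t,z\in\R^n$. Write $\sE_t$ and $\|\cdot\|_t$ for the expectation and the $L^2$ norm under $r_t$. Put
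\[
a=\tfrac\beta2|z|^2,\qquad u=\big\langle z,\nabla_w\log r_w|_{w=t}\big\rangle,\qquad X=\frac{r_{t+z}}{r_t}-1-u .
\]
Then $\sE_tX=0$ and $\|u\|_t^2\le2a$. Moreover, the following hold.
\begin{itemize}
\item[(i)] Every bounded $g\ge0$ satisfies $\sE_t[gX]\le2a\,\sE_te^g$.
\item[(ii)] If $\sup g-\inf g\le B$, then $\sE_t[gX]\le a\,(6e^b\|g\|_t+B/b)$ for every $b>0$.
\end{itemize}
\end{lem}

\begin{proof}
We may assume $a>0$, and we drop the subscript $t$ on $\sE$ and $\|\cdot\|$.

\textbf{Moment bounds.} Let $y_s=\log(r_{t+sz}/r_t)$ and $y=y_1$. Then $\sE e^{y_s}=1$, $y_0=0$, $\partial_sy_s|_{s=0}=u$ and $|\partial_s^2y_s|\le2a$. Hence $|y_s-su|\le as^2$, which gives
\begin{equation}\label{eq:m1}
|y-u|\le a,\qquad\sE e^{su}\le e^{as^2}\quad(s\in\R).
\end{equation}
Expanding at $s=0$ shows that $\sE u=0$ and $\sE u^2\le2a$. In particular $\sE X=0$.

The function $s\mapsto y_s+as^2$ is convex and vanishes at $0$. So it is at least $s(y+a)$ for $s\notin(0,1)$, and
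\begin{equation}\label{eq:m2}
\sE e^{sy}\le e^{as(s-1)}\qquad(s\notin(0,1)).
\end{equation}
For $s>1$, Jensen's inequality under $r_{t+z}$ gives $(s-1)\sE[ye^y]\le\log\sE e^{sy}$. Letting $s\downarrow1$, we get $\sE[ye^y]\le a$.

\textbf{An $L^2$ bound for $a\le1/3$.} By convexity of the exponential,
\[
0\le e^y-1-y=y^2\int_0^1(1-s)e^{sy}\,ds\le\tfrac13y^2+\tfrac16y^2e^y .
\]
Let $\lambda=\sqrt{2/a}>2$. We have
\[
y^4\le\Big(\frac4{e\lambda}\Big)^4e^{\lambda|y|}\le64e^{-4}a^2\big(e^{\lambda y}+e^{-\lambda y}\big).
\]
Apply Eq.~\eqref{eq:m2} with $s=\pm\lambda$ and with $s=2\pm\lambda$. This gives
\begin{align*}
\sE y^4&\le128e^{-2}a^2\cosh\sqrt{2a}\le23.5\,a^2,\\
\sE[y^4e^{2y}]&\le128e^{-2}a^2e^{2a}\cosh(3\sqrt{2a})\le197\,a^2 .
\end{align*}
Since $\sqrt{23.5}/3+\sqrt{197}/6<3.96$ and $X=(e^y-1-y)+(y-u)$, we obtain
\begin{equation}\label{eq:L2}
\|e^y-1-y\|\le3.96\,a,\qquad\|X\|\le5a\qquad(a\le1/3).
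\end{equation}

\textbf{Proof of (i).} We first note that
\begin{equation}\label{eq:elem}
x^2\le\tfrac23(e^x-1)\qquad(x\ge0).
\end{equation}
For $x\le1$ this follows from $e^x-1\ge x+x^2/2$. For $x=\frac32+s$ with $s\ge-\frac12$, the cubic Taylor bound gives $e^x\ge4.48(1+s+\frac5{12}s^2)$. Hence $e^x-1-\frac32x^2\ge0.105-0.02s+0.36s^2>0$.

Put $m=\sE e^g-1$. Then
\[
\|g\|\le\sqrt{2m/3},\qquad\sE g\le\log(1+m)\le0.2+m/2 .
\]
If $a\le1/3$, Eqs.~\eqref{eq:m1} and \eqref{eq:L2} give
\[
\sE[gX]\le a\,\sE g+3.96\,a\|g\|\le a\big(0.2+\tfrac m2+3.24\sqrt m\big)\le2a(1+m).
\]
The last step uses $3.24\sqrt m\le1.75+1.5m$.

Now let $a>1/3$. We have $gX\le ge^y+g\,(1+u)_-$. The Donsker--Varadhan inequality gives
\[
\sE[ge^y]\le\sE[ye^y]+\log\sE e^g\le a+3a\log(1+m).
\]
For the other term use $x_+^2\le4e^{-2}s^{-2}e^{sx}$ with $s=a^{-1/2}$. At $x=1$ it gives $e^{-s}\le4e^{-2}a$. At $x=-1-u$, together with Eq.~\eqref{eq:m1}, it gives
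\[
\sE(1+u)_-^2\le4e^{-1}a\,e^{-s}\le16e^{-3}a^2 .
\]
By Cauchy--Schwarz, $\sE[g(1+u)_-]\le0.73\,a\sqrt m\le a(0.27+m/2)$. Altogether,
\[
\sE[gX]\le a\big(1+0.6+1.5m+0.27+0.5m\big)\le2a(1+m).
\]

\textbf{Proof of (ii).} If $a\le1/3$, use Eq.~\eqref{eq:L2} and Cauchy--Schwarz. Let $a>1/3$. Then $|\sE[gu]|\le\sqrt{2a}\,\|g\|\le3a\|g\|$. If $a\le b$, Eq.~\eqref{eq:m2} with $s=2$ gives
\[
\sE[g(e^y-1)]\le e^a\|g\|\le3ae^b\|g\| .
\]
If $a>b$, then $\sE[g(e^y-1)]$ is a difference of two averages of $g$, so it is at most $B\le aB/b$. Adding the bound on $|\sE[gu]|$ proves (ii).
\end{proof}

\subsection{The relationship between $v_k$ and the privacy gain}

\begin{lem}\label{lem:gain}
Let client $k$ satisfy Assumption~\ref{as:smooth}. Suppose that $\E[Z_k|T_k]=0$ and $\E[|Z_k|^2|T_k]\le\kappa v_k<\infty$. Then
\[
G_k\le\log_2(1+\kappa)\,\beta v_k,\qquad\Phi(C_{1,k}^2,G_k)\le13\sqrt\kappa\,\beta v_k .
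\]
\end{lem}

\begin{proof}
Drop the index $k$, and write $c=C_{1,k}^2$ and $v(T)=\E[|Z|^2|T]$. We may assume $G>0$, and hence $v>0$. Let $h$ be given by Lemma~\ref{lem:test} for $(P,Q,\Pi)=(F^\cO,F^\cA,F^\cB)$, and put $I=\int h\,d(F^\cA-F^\cO)$.

In case (a), let $r_w$ be the density of $w+N$, and let $g(x)=\int h\,df(\cdot|x)$. In case (b), let $r_w=f(\cdot|w)$ and $g=h$. In both cases $I=\E[\sE_{T+Z}\,g-\sE_T\,g]$ and $0\le g\le\log(1+\Lambda)$. Jensen's inequality gives
\begin{equation}\label{eq:g}
\E\,\sE_Te^g\le2,\qquad\E\|g-\log2\|_T^2\le2c .
\end{equation}

Let $u$ and $X$ be as in Lemma~\ref{lem:smooth}, with $(t,z)=(T,Z)$. For fixed $T$, the quantity $\sE_T[gu]$ is linear in $Z$, and its absolute value is at most $\sqrt\beta\,|Z|\sup g$. Since $\E[Z|T]=0$, it has mean zero. Using also $\sE_TX=0$, we get
\begin{equation}\label{eq:I}
I=\E\,\sE_T[gX]=\E\,\sE_T[(g-\log2)X].
\end{equation}

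\textbf{The linear bound.} Let $L=\log_2(1+\kappa)\ge1$. Let $\widetilde\E$ be the expectation after the law of $T$ is reweighted by $v(T)/v\le\kappa$. Since $e^g\ge1$, Eq.~\eqref{eq:g} gives $\widetilde\E\,\sE_T(e^g-1)\le\kappa$. By Jensen's inequality,
\[
\widetilde\E\,\sE_Te^{g/L}\le(1+\kappa)^{1/L}=2 .
\]
Lemma~\ref{lem:smooth}(i), applied to $g/L$, yields
\[
I\le L\beta v\,\widetilde\E\,\sE_Te^{g/L}\le2L\beta v .
\]
So $2G\le2L\beta v+12c/\Lambda$. Letting $\Lambda\to\infty$ proves the first claim.

\textbf{The refined bound.} Now take $\Lambda=12c/G\ge12$, so that $G\le I$ by Lemma~\ref{lem:test}. Apply Lemma~\ref{lem:smooth}(ii) to $g-\log2$, with
\[
b=\tfrac14\log(1/c)>0,\qquad B=\log(1+\Lambda)\le\log13+\log(c/G).
\]
We have $\E v(T)^2\le\kappa v^2$. So Cauchy--Schwarz and Eq.~\eqref{eq:g} give $\E[v(T)\|g-\log2\|_T]\le v\sqrt{2\kappa c}$. By Eq.~\eqref{eq:I},
\[
G\le\beta v\Big(3\sqrt{2\kappa}\,c^{1/4}+\frac{2B}{\log(1/c)}\Big).
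\]
Since $c^{1/4}\log(1/c)\le4/e$, it follows that
\[
G\log\frac1c\le\beta v\Big(6.25\sqrt\kappa+5.13+2\log\frac cG\Big)\le11.4\sqrt\kappa\,\beta v\,\log\frac{ec}G .
\]
Eq.~\eqref{eq:elem} with $x=\log(1+\kappa)$ gives $L\le1.2\sqrt\kappa$. Therefore
\[
\Phi(c,G)=G+\frac{G\log(1/c)}{\log(ec/G)}\le(1.2+11.4)\sqrt\kappa\,\beta v\le13\sqrt\kappa\,\beta v .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Let $\bar Z=\frac1K\sum_kZ_k$. By Assumptions~\ref{as:smooth} and \ref{as:mech}, $\bar Z$ has conditional mean zero given $(T_k,N_k)_k$, and hence given $W_a^\cO$. Condition on $W_a^\cO$ and apply Assumption~\ref{as:util}. The linear term vanishes, so
\[
\epsilon_u\ge\frac\mu2\,\E|\bar Z|^2\ge\frac{\mu\eta}{2K^2}\sum_kv_k .
\]
Thus $\frac1K\sum_k\beta v_k\le A\epsilon_u$. Averaging Lemma~\ref{lem:gain} over $k$ gives Eqs.~\eqref{eq:main1} and \eqref{eq:main3}. Eq.~\eqref{eq:main2} follows from Eq.~\eqref{eq:convert}. \qed

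\subsection{Proof of the upper bound in Theorem~\ref{thm:bounded}}
Put $R^2=2\delta K^2/\mu$ and
\[
Y=\frac{|\sum_kZ_k|^2}{R^2},\qquad V=\sum_k\frac{|Z_k|^2}{R^2},\qquad V'=\sum_k\min\Big\{\frac{|Z_k|^2}{R^2},1\Big\}.
\]
Let $m_k$ be the mean of the $k$th term of $V'$, and let $m=\sum_km_k$. The hypothesis on $U$ gives $\epsilon_u\ge\delta\,\E\min\{Y,1\}\ge\delta\,\E\frac Y{1+Y}$.

Multiplying the $Z_k$ by independent random signs does not change their joint law. Averaging over the signs alone, $Y$ has mean $V$ and second moment at most $3V^2$. By Cauchy--Schwarz, the sign average of $\frac Y{1+Y}$ is at least $\frac V{1+3V}\ge\frac{V'}{1+3V'}$. Independence gives $\E V'^2\le m^2+m$. A second use of Cauchy--Schwarz yields
\[
\epsilon_u\ge\delta\,\E\frac{V'}{1+3V'}\ge\frac{\delta m}{4+3m}.
\]
If $\epsilon_u\le\delta/7$, this forces $m\le1$, and hence $m\le7\epsilon_u/\delta$.

The truncated noise $Z_k'=Z_k\mathbf 1\{|Z_k|\le R\}$ is centered, and $\E|Z_k'|^2\le R^2m_k$. By Lemma~\ref{lem:gain} with $\kappa=1$, adding $Z_k'$ lowers the squared leakage by at most $\beta R^2m_k$. Replacing $Z_k'$ by $Z_k$ moves the upload by at most $m_k$ in total variation. By Lemma~\ref{lem:exact}, this lowers the squared leakage by at most a further $\omega(m_k)$. Since $\omega$ is concave,
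\[
\frac1K\sum_k(G_k)_+\le\frac{\beta R^2m}K+\omega\Big(\frac mK\Big),
\]
and Eq.~\eqref{eq:bounded} follows. Tightness is proved in Step 5 below. \qed

\section{Proof of Tightness}\label{app:C}

We prove Theorem~\ref{thm:tight} and the last claim of Theorem~\ref{thm:bounded}. The lower bound in Eq.~\eqref{eq:tight} is Eq.~\eqref{eq:main3}. For the constructions, rescale so that $\beta=1$, and let the uploads be independent $\cN(0,I)$ vectors. Steps 1 and 2 treat one client, with targets $c=C_{1,k}^2\le1/4$ and $G=G_k\in(0,c]$.

\medskip\noindent\textbf{Step 1: the attack.}
Fix $M>0$ with $e^{-M^2/8}\le c/25$. The candidate data are $d\in\{-1,0,1\}$, with gradients $J(d)=dM\mathbf e_1$, and the client holds $d=0$. The prior is $(\alpha/2,1-\alpha,\alpha/2)$ with $0<\alpha\le2/3$. The attack is the posterior \eqref{eq:gia} with $\sigma=1$.

All uploads below are symmetric, so all average beliefs give equal mass to $d=\pm1$. Such a belief with mass $x$ on $\{d\ne0\}$ has divergence $j(x)=\JS(\Ber(x)\|\Ber(\alpha))$ from the prior. The function $j$ is convex and strictly decreasing on $[0,\alpha]$. For $0<x\le\alpha$,
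\begin{equation}\label{eq:jprime}
-j'(x)=\frac12\log\frac{x+\alpha}{2x}+\frac12\log\frac{2-2x}{2-x-\alpha}\ge\frac12\log\frac\alpha{2x}.
\end{equation}

Let $L_\pm=\exp(\pm M\langle w,\mathbf e_1\rangle-M^2/2)$ and $\bar L=(L_++L_-)/2$. By the AM--GM inequality, the posterior mass of $\{d\ne0\}$ satisfies
\[
\frac{\alpha\bar L}{1-\alpha+\alpha\bar L}\le\frac12\sqrt{\frac{\alpha\bar L}{1-\alpha}}\le\frac12\big(\sqrt{L_+}+\sqrt{L_-}\big).
\]
Its mean $x_0$ under $\cN(0,I)$ therefore satisfies $0<x_0\le e^{-M^2/8}\le0.01$.

The value $j(x_0)$ is continuous in $\alpha$ and tends to $0$ as $\alpha\to0$. At $\alpha=2/3$ it is at least $j(0.01)>0.29$. So we can choose $\alpha$ with $j(x_0)=c$.

Eq.~\eqref{eq:topsoe} gives $|\alpha-x_0|\ge c$. Since $x_0\le c/25$, this means $\alpha\ge c$ and $x_0\le\alpha/25$. It also gives $c\ge\frac{(\alpha-x_0)^2}{4(\alpha+x_0)}\ge\alpha/5$. Thus
\begin{equation}\label{eq:alpha}
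c\le\alpha\le5c,\qquad x_0\le\alpha/25 .
\end{equation}

\noindent\textbf{Step 2: the mechanism.}
Take $M^2=8\log(25/G)$, so that $x_0\le G/25$. For $\theta\in[0,1]$, put $t=\theta\alpha$. Let $Z$ equal $M\mathbf e_1$ or $-M\mathbf e_1$ with probability $t/2$ each, and $0$ otherwise.

At $\theta=1$ the protected upload follows the prior predictive distribution, so the average posterior equals the prior. By linearity, $F^\cA$ puts mass $x_\theta=x_0+\theta(\alpha-x_0)$ on $\{d\ne0\}$. Choose $\theta$ with $j(x_\theta)=c-G$.

Convexity gives $j(x_\theta)\le(1-\theta)c$, so $\theta c\le G$. By Eq.~\eqref{eq:alpha}, we get $t\le5G$, $x_\theta\le6G$ and $x_\theta-x_0\ge t/2$. Integrating Eq.~\eqref{eq:jprime} from $x_0$ to $x_\theta$ gives
\[
G\ge\frac t4\log\frac c{12G},
\]
which is trivially true when the logarithm is negative. Hence
\begin{equation}\label{eq:t}
t\log\frac{ec}G=t\log\frac c{12G}+t\log(12e)\le4G+5G\log(12e)\le22G .
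\end{equation}
Since $G\le1/4$, we have $M^2\le16\log(e/G)$. Therefore
\[
\E|Z|^2=tM^2\le352\,\Phi(c,G).
\]

\noindent\textbf{Step 3: the upper bound in Eq.~\eqref{eq:tight}.}
Use this construction independently for each client, and let $U(w)=-\frac\mu2|w|^2$. The three assumptions hold with $T_k=0$ and $\kappa=\eta=1$. Moreover $\epsilon_u=\frac\mu{2K^2}\sum_kv_k$. Hence
\[
\frac{2K}\mu\,\epsilon_u=\frac1K\sum_kv_k\le352\,\bar\Phi .
\]

\noindent\textbf{Step 4: the constants $1/4$ and $1/8$.}
Fix $c$ and use the attack of Step 1 with $M$ large. Let $Z$ equal $\pm z\mathbf e_1$ with probability $t/2$ each, and $0$ otherwise, where $z=M/2+\sqrt M$. Let $x'$ be the mean posterior mass of $\{d\ne0\}$ under $\cN(z\mathbf e_1,I)$. Under this distribution, $\log L_+$ is normal with mean $M^{3/2}$ and standard deviation $M$. Since $\alpha\ge c$, it follows that $x'\to1$ as $M\to\infty$.

The gain is $j(x_0)-j(x_0+t(x'-x_0))$, and the noise variance is $v=tz^2$. By Eq.~\eqref{eq:jprime}, for large $M$,
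\[
\lim_{t\to0}\frac Gv=\frac{-j'(x_0)\,(x'-x_0)}{z^2}\ge\frac{x'-x_0}{z^2}\Big(\frac{M^2}{16}+\frac12\log\frac c2\Big).
\]
The right side tends to $1/4$ as $M\to\infty$. For identical independent clients and the utility of Step 3, we have $A\epsilon_u=v$. This proves the claim about Eq.~\eqref{eq:main1}. Finally, $C_1-\epsilon_p=G/(C_1+\epsilon_p)\ge G/(2C_1)$, which proves the claim about $C_2$.

\medskip\noindent\textbf{Step 5: bounded utility.}
Let $U(w)=e^{-|w|^2}$. Then $\E U(W_a^\cO+z)=b_1e^{-b_2|z|^2}$ for some $b_1,b_2>0$. Since $1-e^{-x}\ge\frac12\min\{x,1\}$, the hypothesis of Theorem~\ref{thm:bounded} holds with $\mu=b_1b_2$ and $\delta=b_1/2$.

Use Steps 1 and 2 independently for every client, with $c=1/4$, and let $G\to0$. The utility takes values in $[0,1]$, and some client adds nonzero noise with probability at most $Kt$. By Eq.~\eqref{eq:t},
\[
0<\frac{\epsilon_u}K\le t\le\frac{22\,G}{\log(e/(4G))}.
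\]
The function $s\log(1/s)$ is increasing near $0$. Hence
\[
\frac{\epsilon_u}K\log\frac K{\epsilon_u}\le(22+o(1))\,G ,
\]
so the gain has order at least $\epsilon_u\log(1/\epsilon_u)$. \qed

\end{document}
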